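# Data-Independent Feature Maps Need Nearly $k\log k$ Parameters for $k$-Class Large-Margin Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

*Feature hashing maps every input-label pair into $\mathbb R^m$ and trains a single weight vector there. We ask how small $m$ can be for any such map. Consider $k$ classes in a balanced taxonomy, with inputs and node weights in the unit ball of $\mathbb R^d$ and margin $\gamma\le1/50$. Fix an error level $\epsilon<1/2$ and let $d_*=\min\{d,\gamma^{-2}\log k\}$. For large $k$ and $d\ge C\log k$, we prove that every map chosen independently of the data needs $m=\Omega(kd_*/\log\log(kd_*))$ in the worst case. The map may be random and nonlinear, and features and weights may have unlimited precision. Since $O(kd_*)$ dimensions suffice, hashing is optimal up to the $\log\log$ factor. On complete $b$-ary taxonomies with large $b$, large $d$ and small margins that grow with the square root of tree distance, the same bounds hold with $\log b$ in place of $\log k$. The main tool is a new geometric theorem: the halfspaces on any $N$ points of $\mathbb R^m$ can be approximated from inside, to mass $\eta$, by $(\log N/\eta)^{O(m)}$ sets.*

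## 1. Introduction

A linear classifier for $k$ classes and $d$ features has $kd$ parameters, which is often too many to store. Zhao and Xing [25] proposed hashing each pair $(\mathbf x,y)$, along the path of $y$ in a taxonomy, to a short vector $\Psi(\mathbf x,y)\in\mathbb R^m$. The predicted label is $\arg\max_y\mathbf w^\top\Psi(\mathbf x,y)$. They aimed to shrink the parameter space without losing accuracy, and to benefit from the taxonomy. How small can $m$ be, and how much can the taxonomy help?

For data with margin $\gamma$, random projection gives $m=O(k\gamma^{-2}\log k)$ at constant error. The logarithm comes from a union bound over competing classes, and there are reasons to suspect that it is unnecessary. The perceptron bound shows that flat margin classifiers shatter only $O(k/\gamma^2)$ points. Also, a real parameter can carry many bits: with $\Psi(\mathbf x,y)=(\cos\frac{2\pi y}k,\sin\frac{2\pi y}k)$, two weights select any one of $k$ labels. So $k/\gamma^2$ parameters have room for $k\gamma^{-2}\log k$ bits. Neither shattering nor counting bits excludes a clever map of that size.

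We prove that the logarithm is necessary, up to a $\log\log$ factor, for every data-independent map. The result concerns the $0$-$1$ error of the best weight vector in the new space, so it covers every training algorithm. It holds at each fixed error below $1/2$ and on every balanced taxonomy with many leaves. The taxonomy helps when distant classes are separated by larger margins, and we bound that gain from both sides as well.

**Notations.** A taxonomy is *balanced* if all its $k$ leaves have the same depth $T$ and each internal node has at least two children. The leaves form the label set $\mathcal Y$. We write $\mathcal P(y)$ for the path from the root to $y$, and $h(u)$ for the height of node $u$. The height of the lowest common ancestor of leaves $y,r$ is $\Delta(y,r)$. Inputs lie in the unit ball $\mathcal X$ of $\mathbb R^d$. Logarithms are natural unless marked, and $[N]=\{1,\dots,N\}$. Constants $c,C>0$ may change from line to line. They are absolute in Section 3.2 and may depend on $\epsilon$ elsewhere.

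### 1.1. Previous Work

**Hashing and random projection:** Hashing has been used to share parameters among tasks [24], taxonomy nodes [25] and classes [21]. Random projection preserves margins [1, 2], and it can be made sparse [19]. Our upper bound is a routine application of these ideas. The optimality theorem of Larsen and Nelson [20] concerns distances, which a classifier need not preserve.

**Dimension of linear representations:** Our model is the multi-class version of probabilistic dimension complexity [17], with joint feature maps as in [11]. For binary margin classifiers, topological lower bounds are known for exact representation [9, 13, 15]. Bindua et al. [5] allow errors, but require one fixed map to work for every distribution. Their bound grows with $d$, so it cannot apply to random maps. Bangachev et al. [3] bound the dimension of retrieval embeddings that must themselves have a margin. We know of no earlier lower bound beyond order $k/\gamma^2$ for arbitrary joint maps at constant error.

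**Short descriptions of halfspaces:** Braverman et al. [7] approximate halfspaces in $\mathbb R^m$ from one side by $(m/\eta)^{O(m)}$ sets. Hopkins et al. [16] infer most labels from $O(m\log^2m)$ queries. Here $\log m\ge\log k$, so these results lose the whole factor that we seek. Our Theorem 2 replaces the base $m$ by $\log N$. Its proof borrows exchangeability arguments [10, 18], pivot sampling from algorithms for set maxima [14], and the dual Sudakov inequality [23]. Our lower bound then uses reverse hypercontractivity [6, 22] and the information-theoretic direct-sum method [4]. It compares two couplings of the inputs on a rectangle, in the spirit of [8].

### 1.2. Summary of Contributions

(1) For balanced taxonomies with many leaves and uniform margin $\gamma\le1/50$, we determine the optimal dimension of a data-independent map up to a $\log\log$ factor, for all $d\ge C\log k$ (Theorems 1 and 3). (2) We do the same for graded margins on complete $b$-ary taxonomies, when $b$ and $d$ are large and $\gamma\le1/(50\sqrt T)$. (3) We show that a halfspace on $N$ points of $\mathbb R^m$ has a description of $O(m\log\log N)$ bits that has no false positives and misses only a small constant mass (Theorem 2).

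## 2. Joint Feature Maps and Hierarchical Hashing

A *hierarchical classifier* assigns to each node $u$ a vector $\mathbf w_u$ with $\|\mathbf w_u\|_2\le1$. It gives class $y$ the score $S_y(\mathbf x)=\sum_{u\in\mathcal P(y)}\langle\mathbf w_u,\mathbf x\rangle$.

**Definition 1.** A distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ has *uniform margin* $\gamma$ if some hierarchical classifier almost surely satisfies $S_y(\mathbf x)-S_r(\mathbf x)\ge\gamma$ for all $r\ne y$. It has *graded margin* $\gamma$ if this holds with $\gamma\sqrt{\Delta(y,r)}$ in place of $\gamma$.

Margins that grow with the square root of tree distance were proposed by Dekel et al. [12].

**Definition 2.** For a map $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^m$, let

$$\operatorname{err}(\Psi,\mathcal D)=\inf_{\mathbf w\in\mathbb R^m}\mathbb P_{(\mathbf x,y)\sim\mathcal D}\big(\exists r\ne y:\ \mathbf w^\top\Psi(\mathbf x,r)\ge\mathbf w^\top\Psi(\mathbf x,y)\big).$$

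Let $m^*$ be the least $m$ for which some random $\Psi$ satisfies $\mathbb E\operatorname{err}(\Psi,\mathcal D)\le\epsilon$ for every $\mathcal D$ with the prescribed margin. The law of $\Psi$ may depend on the taxonomy, $d$, $\gamma$ and $\epsilon$, but not on $\mathcal D$.

We study two settings.

- **Setting U.** The taxonomy is balanced and the margin is uniform, with $\gamma\le1/50$. Put $b=k$ and $d_*=\min\{d,\gamma^{-2}\log k\}$.
- **Setting G.** The taxonomy is the complete $b$-ary tree of depth $T$ and the margin is graded, with $\gamma\le1/(50\sqrt T)$. Put $d_*=\gamma^{-2}\log b$.

For the upper bound we use a dense variant of the scheme in [25], with one table for each node. Put

$$\alpha_h=\gamma2^{-h/4}/16,\qquad q_h=\lceil12\alpha_h^{-2}\log(16b/\epsilon)\rceil .$$

For a non-root node $u$ of height $h$, let $\Phi_u$ be a $q_h\times d$ matrix of independent random signs divided by $\sqrt{q_h}$. The *hierarchical hash* $\Psi(\mathbf x,y)$ has one block for each such node. That block equals $\Phi_u\mathbf x$ if $u\in\mathcal P(y)$ and is zero otherwise.

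## 3. Analysis

### 3.1. Preserving the Margin

**Theorem 1.** *Fix $\epsilon\in(0,1/2)$. In both settings, $m^*\le Ckd_*$.*

**Proof.** The map $\mathbf e_y\otimes\mathbf x$ has dimension $kd$ and zero error, so it suffices to show $m^*\le Ck\gamma^{-2}\log b$. There are at most $k2^{-h}$ nodes of height $h$. The hierarchical hash therefore has dimension at most $\sum_hk2^{-h}q_h\le Ck\gamma^{-2}\log b$.

Take the weight vector with blocks $\Phi_u\mathbf w_u$ and fix an example $(\mathbf x,y)$. Put $\xi_u=\langle\Phi_u\mathbf w_u,\Phi_u\mathbf x\rangle-\langle\mathbf w_u,\mathbf x\rangle$. The tail bound of [1] and polarization give $\mathbb P(|\xi_u|>\lambda)\le4e^{-q_{h(u)}\lambda^2/12}$ for $0<\lambda\le1$. So for every integer $j\ge1$ with $\gamma\sqrt j\le1$,

$$\mathbb P\big(|\xi_u|>\alpha_{h(u)}\sqrt j\big)\le(\epsilon/4b)^j.\tag{1}$$

Note that $\sum_h\alpha_h<\gamma/2$.

In Setting U, apply (1) with $j=1$ to all nodes, of which there are fewer than $2k$. With probability at least $1-\epsilon$, every difference of scores changes by less than $\gamma$.

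In Setting G, let $j(u)$ be the height of the lowest proper ancestor of $u$ that lies on $\mathcal P(y)$. Fewer than $2b^j$ nodes have $j(u)=j$. Applying (1) with $j=j(u)$, the total failure probability is at most $\sum_{j\ge1}2(\epsilon/4)^j\le\epsilon$. Each node on exactly one of $\mathcal P(y),\mathcal P(r)$ has $j(u)\le\Delta(y,r)$. So $S_y-S_r$ changes by less than $\gamma\sqrt{\Delta(y,r)}$. $\square$

### 3.2. Describing a Halfspace from Inside

**Theorem 2.** *Let $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^m$ with $N\ge8$, let $\mu$ be a distribution on $[N]$, and let $0<\eta\le1$. There is a family $\mathcal B$ of at most $(\log N/\eta)^{Cm}$ subsets of $[N]$ with the following property. For every $\mathbf w\in\mathbb R^m$, the set $H(\mathbf w)=\{a:\langle\mathbf v_a,\mathbf w\rangle>0\}$ contains some $B\in\mathcal B$ with $\mu(H(\mathbf w)\setminus B)\le\eta$.*

**Proof.** Put $t=(\log N)/\eta$, so that $t\ge2$. We use the language of communication.

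A *system* consists of vectors $\mathbf v_a$, called *tests*, a distribution $\mu$ on them, and a finite set $\mathcal W$. All values $\langle\mathbf v_a,\mathbf w\rangle$ with $\mathbf w\in\mathcal W$ must be nonzero. The *spread* of the system is the ratio of the largest to the smallest absolute value among them.

In a *scheme*, a sender who knows $\mathbf w\in\mathcal W$ sends a message to a receiver. Both know the system, and they share randomness. The receiver announces the signs of some tests and is never wrong. The *loss* is the expected $\mu$-mass of undecided tests, for the worst $\mathbf w$. The *cost* is the logarithm of the number of possible messages, for the worst value of the randomness. Costs add when messages are sent in sequence.

Let $\operatorname{Cost}(m,N,\eta,\rho)$ be the least cost that achieves loss $\eta$ for every system in $\mathbb R^m$ with at most $N$ tests and spread at most $\rho$. We will show that it is $O(m\log t)$ for every $\rho$.

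The plan is to write numbers in floating point. Lemma 1 handles the mantissas. Lemma 2 reduces the exponents to a new system of much smaller spread. We use two standard facts.

- **(F1)** Any $M\ge r$ affine hyperplanes in $\mathbb R^r$ determine at most $(CM/r)^r$ sign vectors.
- **(F2)** Given at most $N$ unit vectors $\mathbf n_a\in\mathbb R^r$, there is a set of $e^{Cr}$ points such that each $\xi$ in the unit ball has a point $\hat\xi$ in the set with $\max_a|\langle\mathbf n_a,\xi-\hat\xi\rangle|\le\sqrt{\log(2N)/r}$.

Fact (F2) follows from the dual Sudakov inequality [23]. That inequality covers the Euclidean unit ball by $\exp(C(\mathbb E\|\zeta\|/\lambda)^2)$ balls of radius $\lambda$ in any seminorm, where $\zeta$ is standard Gaussian. For the seminorm in (F2), $\mathbb E\|\zeta\|\le\sqrt{2\log(2N)}$.

**Lemma 1.** *Let $\mathbf u_1,\dots,\mathbf u_N\in\mathbb R^r$ be known to both parties, with $r\le N$. Suppose the sender knows $\mathbf g$ with $|\langle\mathbf u_a,\mathbf g\rangle|\le4r$ for all $a$, and put $\sigma_a=\max\{1,|\langle\mathbf u_a,\mathbf g\rangle|\}$. At cost $O(r\log t)$, the receiver obtains for each $a$ an interval, possibly $\mathbb R$, that always contains $\langle\mathbf u_a,\mathbf g\rangle$. The expected mass of the $a$ whose interval is longer than $\sigma_a/2$ is at most $\eta$.*

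*Proof of Lemma 1.* Let $\lambda_a$ be the largest power of two not exceeding $\sigma_a$, and let $\delta=\sqrt{\eta/(48\log(2N))}$. View $\lambda_a$ as a function of $\langle\mathbf u_a,\mathbf g\rangle$. Cut $[-4r,4r]$ into $O(\delta^{-1}\log N)$ pieces, so that on each piece this function is a constant $\lambda$ and the length is at most $\delta\lambda$.

Draw a shared sample of $n_0=\lceil2r/\eta\rceil$ independent indices from $\mu$. For each sampled $a$, the sender says which piece contains $\langle\mathbf u_a,\mathbf g\rangle$. By (F1) this costs $O(r\log t)$. Both parties fix a vector $\hat{\mathbf g}$ consistent with the message and form

$$\mathbf A=\sum_{a\text{ sampled}}\mathbf u_a\mathbf u_a^\top/\lambda_a^2 .$$

Then $\xi=\mathbf A^{1/2}(\mathbf g-\hat{\mathbf g})$ has norm at most $\delta\sqrt{n_0}$.

For $\mathbf u_a$ in the range of $\mathbf A$, put $\mathbf u_a'=(\mathbf A^+)^{1/2}\mathbf u_a$, where $\mathbf A^+$ is the pseudoinverse. Then $\langle\mathbf u_a,\mathbf g-\hat{\mathbf g}\rangle=\langle\mathbf u_a',\xi\rangle$. The sender approximates $\xi$ by (F2), applied to the directions of the $\mathbf u_a'$, at cost $O(r)$. The receiver now knows each such $\langle\mathbf u_a,\mathbf g\rangle$ to within

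$$\delta\sqrt{n_0\log(2N)/r}\;\|\mathbf u_a'\|\le\|\mathbf u_a'\|/4 .$$

This is good enough unless $\mathbf u_a$ is outside the range of $\mathbf A$ or $\|\mathbf u_a'\|>\lambda_a$.

Add a fresh $a\sim\mu$ to the sample and consider the leverage scores of the $n_0+1$ vectors $\mathbf u/\lambda$. They are exchangeable, and their sum is at most $r$. The fresh vector has leverage $1$ if it is outside the range, and $\|\mathbf u_a'\|^2/(\lambda_a^2+\|\mathbf u_a'\|^2)$ otherwise. In both bad cases its leverage is at least $1/2$. This has probability at most $2r/(n_0+1)\le\eta$. $\square$

For the next lemma, fix $r\le N$, integers $e_{aj}$ for $a\in[N]$ and $j\in[r]$, and $G=\lceil\log_2(32r)\rceil$. For $\mathbf s\in\{0,\dots,R\}^r$ put

$$p_{aj}=e_{aj}+s_j,\qquad p_a=\max_jp_{aj}.$$

The *profile* of $a$ is the vector $(\min\{p_a-p_{aj},G\})_{j\in[r]}$.

**Lemma 2.** *A sender who knows $\mathbf s$ can convey, without error, the profiles of all $a$ outside a set of expected mass at most $\eta$, at cost*

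$$O(r\log t)+\min\big\{r\log(R+1),\ \operatorname{Cost}(r+1,N^C,\eta t^{-C},\rho')\big\},\qquad\rho'=\min\{4R+1,\,2^{2^{N^C}}\}.$$

*Proof of Lemma 2.* The first bound comes from sending $\mathbf s$. For the second, we leave each $a$ with a short list of coordinates that may be near its maximum, and then compare those in pairs.

*Pivots.* Draw a shared uniform set $V\subseteq[r]$ of $\lceil r/\log N\rceil$ pivots. A *pivot expression* is $s_j+c$, where $j\in V$ and $c$ is a signed sum of at most three of the integers $e_{ai}$ plus an integer in $[-G,G]$. There are $N^{O(1)}$ such expressions. The sender reports the outcomes of all comparisons between them. These depend only on $|V|-1<r/\log N$ differences of coordinates, so by (F1) the cost is $O(r)$.

*Quantiles.* For $i\notin V$, define

$$\tau_{ai}=\max_{j\in V}p_{aj}-e_{ai},\qquad\mu_i=\mu\{a:\tau_{ai}<s_i\}.$$

The receiver can identify $\tau_{ai}$ as a pivot expression. The inequality $\tau_{ai}<s_i$ says that $p_{ai}$ exceeds $p_{aj}$ for every pivot $j$. For fixed $a$, the expected number of such $i$ is at most $r/|V|\le\log N$. Hence $\sum_i\mu_i\le3t$ with probability at least $1-\eta/3$. If this fails, the sender gives up.

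Otherwise the sender transmits the integers $h_i=\lfloor r\mu_i\rfloor+1$. Their sum is at most $4tr$, so this costs $O(r\log t)$. Let $\tau_i^*$ be the least of the values $\tau_{ai}$ with $\mu\{a:\tau_{ai}\le\tau_i^*\}\ge h_i/r$, or $+\infty$ if there is none. The receiver can identify it from the comparisons. Since $h_i/r>\mu_i$, and by minimality,

$$\tau_i^*\ge s_i,\qquad\mu\{a:\tau_{ai}<\tau_i^*\}<h_i/r.\tag{2}$$

The sender also transmits $\min\{\tau_i^*-s_i,G\}$ for each $i\notin V$, at cost $O(r\log t)$. Call $i$ *anchored* if $\tau_i^*-s_i<G$, and *free* otherwise.

*Short lists.* If $i$ is a pivot or is anchored, then $p_{ai}$ is a known pivot expression. So for each $a$, the receiver can find a best such coordinate, together with its lead over each of the others, clipped at $G$.

If $i$ is free and $\tau_{ai}\ge\tau_i^*$, then $s_i\le\tau_{ai}-G$. Thus $p_{ai}\le p_a-G$, and that entry of the profile is $G$.

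Let the *list* of $a$ contain its best pivot or anchored coordinate, and all free $i$ with $\tau_{ai}<\tau_i^*$. The profile of $a$ is determined once the differences $p_{ai}-p_{ai'}$ within its list are known, clipped to $[-G,G]$. By (2), the mean list length is at most $1+4t\le5t$. Discard every $a$ whose list is longer than $15t/\eta$. This loses mass at most $\eta/3$.

*The new system.* It remains to learn the signs of

$$s_i-s_{i'}+e_{ai}-e_{ai'}-h-\tfrac12\tag{3}$$

for distinct $i,i'$ in the list of a retained $a$ and integers $-G\le h<G$. These are linear tests on $(\mathbf s,1)\in\mathbb R^{r+1}$. There are $N'=N^{O(1)}$ of them in all, and at most $M=t^{O(1)}$ for each $a$. Give each test belonging to $a$ the mass $\mu(a)/M$, and place any remaining mass arbitrarily. A scheme with loss $\eta/(3M)$ for this system leaves incomplete only a set of $a$ of expected mass at most $\eta/3$.

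We bound the spread in two ways. First, clipping the constants in (3) to $[-R-\frac12,R+\frac12]$ changes no sign and gives spread at most $4R+1$.

Second, choose one representative $\mathbf s$ for each of the at most $2^{N'}$ sign patterns. Regard these vectors and the $N'$ constants as real unknowns. Require each expression $s_i-s_{i'}+c$ to keep its sign and have absolute value at least $1$. This linear system is feasible, because we may double the original numbers. It has $n'\le N'+r2^{N'}$ unknowns and coefficients in $\{0,\pm1\}$. By Cramer's rule, it has a solution with entries at most $n'!$ in absolute value. The parties may use this equivalent system, whose spread is at most $3\cdot n'!\le2^{2^{N^C}}$. $\square$

We now bound the cost for a general system. Restricting to the span of the tests, we may assume $m\le N$. Write $f_a=\langle\mathbf v_a,\mathbf w\rangle$, and scale so that $1\le|f_a|\le\rho$.

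*Step 1: a basis without cancellation.* Draw a shared sample of $\lceil3m/\eta\rceil$ independent tests from $\mu$. Among the bases of its span that it contains, the sender picks one whose normalized vectors $\mathbf v_a/|f_a|$ span the largest volume. Naming this subset costs $O(m\log t)$.

Let $\varphi_1,\dots,\varphi_r$ be the values of the basis tests. Each test in the span satisfies $f_a=\sum_jc_{aj}\varphi_j$, with coefficients known to the receiver. Call $a$ *stable* if it is in the span and $|c_{aj}\varphi_j|\le|f_a|$ for all $j$.

Adding an unstable test to the sample raises the rank or, by exchanging one basis vector, strictly raises the largest volume. Such a test belongs to every optimal basis of the enlarged sample, and at most $m$ members of that sample have this property. By exchangeability, the unstable tests have expected mass at most $\eta/3$.

*Step 2: exponents.* Write $\varphi_j=2^{s_j}g_j$, with $1\le|g_j|<2$ and integer $0\le s_j\le R=\lfloor\log_2\rho\rfloor$. Put $e_{aj}=\lfloor\log_2|c_{aj}|\rfloor$ when $c_{aj}\ne0$. When $c_{aj}=0$, take $e_{aj}$ so small that $p_a-p_{aj}\ge G$ for every $\mathbf s$. Tests outside the span receive arbitrary exponents and stay undecided. Apply Lemma 2 with loss $\eta/3$.

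*Step 3: mantissas.* For a test in the span whose profile was conveyed, define $u_{aj}=c_{aj}2^{s_j-p_a}$ if $p_a-p_{aj}<G$, and $u_{aj}=0$ otherwise. The profile determines $\mathbf u_a$. For all other tests, put $\mathbf u_a=0$ and leave them undecided.

We have $|u_{aj}|<2$, so $|\langle\mathbf u_a,\mathbf g\rangle|\le4r$. For the tests with a conveyed profile,

$$|2^{-p_a}f_a-\langle\mathbf u_a,\mathbf g\rangle|\le4r2^{-G}\le1/8 .$$

Apply Lemma 1 with loss $\eta/3$. The receiver widens each interval by $1/8$ on both sides and announces a sign if the result excludes zero. This is never wrong.

If $a$ is stable, then $|2^{-p_a}f_a|\ge1$, so $\omega=\langle\mathbf u_a,\mathbf g\rangle$ has $|\omega|\ge7/8$. If its interval is also short, the widened interval lies within $\sigma_a/2+1/8\le\frac57|\omega|$ of $\omega$. The test is then decided, so the total loss is at most $\eta$.

*The recursion.* We have proved

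$$\operatorname{Cost}(m,N,\eta,\rho)\le O(m\log t)+\min\big\{m\log(1+\log_2\rho),\ \operatorname{Cost}(m+1,N^C,\eta t^{-C},\rho')\big\},$$

where $\rho'=\min\{1+4\log_2\rho,\,2^{2^{N^C}}\}$. Use the second alternative three times. Whatever the initial spread, the successive spreads are at most

$$2^{2^{N^{O(1)}}},\qquad2^{N^{O(1)}},\qquad N^{O(1)}.$$

Then use the first alternative. Throughout, $t$ is replaced only by $t^{O(1)}$ and the dimension grows by at most three. The total cost is $O(m\log t)$.

*The family $\mathcal B$.* By (F1) there are $N^{O(m)}$ distinct sets $H(\mathbf w)$. Pick one $\mathbf w$ for each. Replace $\mathbf v_a$ by $(\mathbf v_a,-1)$ and $\mathbf w$ by $(\mathbf w,\delta)$, with $\delta>0$ sufficiently small. All values are now nonzero, and they are positive exactly on $H(\mathbf w)$.

Take a scheme with loss $\eta/2$. For each $\mathbf w$, the shared randomness leaves undecided mass at most $\eta$ with probability at least $1/2$. So some collection of $O(m\log N)$ values of the randomness contains a successful one for every $\mathbf w$. For each such value and each message, put the set of tests announced positive into $\mathcal B$. This gives $t^{O(m)}$ sets. $\square$

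### 3.3. Comparison with Arbitrary Feature Maps

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$. There are constants $c,C>0$, depending only on $\epsilon$, such that the following holds whenever $b\ge C$. In Setting U with $d\ge C\log k$, and in Setting G with $d\ge Ckd_*$,*

$$m^*\ge\frac{c\,k\,d_*}{\log\log(kd_*)}.$$

**Proof.** We need the following case of Borell's reverse hypercontractive inequality [6, 22].

**Lemma 3.** *Let $\theta$ be uniform on a cube $\{\pm1\}^{n'}$, and let $z$ agree with $\theta$ in each coordinate independently with probability $1/4$. For nonnegative functions $\pi$ and $g$,*

$$\mathbb E[\pi(\theta)g(z)]\ge(\mathbb E\sqrt\pi)^2(\mathbb E\sqrt g)^2 .$$

This is the two-function inequality with both exponents $1/2$ and correlation $1/2$, applied to $-z$.

Below, $o(1)$ refers to $b\to\infty$, uniformly in all other parameters.

*Step 1: the hard distributions.* Split the leaves into groups of $b$ classes. There is one group in Setting U, and the groups are the sibling sets in Setting G. Choose one *reference class* in each group. Put $n=\lceil2304\log b\rceil$ and $L=\lfloor1/(1728\gamma^2)\rfloor$. In Setting U, reduce $L$ to $\lfloor(d-1)/n\rfloor$ if that is smaller. In all cases $L\ge1$.

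Give each group $\Gamma$ a private coordinate $\mathbf e_\Gamma$ and $L$ private *blocks* of $n$ coordinates. In Setting G, also give each non-root internal node $u$ a private coordinate $\mathbf e_u$. The hypotheses on $d$ leave room for all of these.

An *item* is a pair $i=(\ell,y)$, where $\ell$ is a block and $y$ is a non-reference class in the group that owns $\ell$. Let $K$ be the number of items and $N=K2^n$. Since $K\ge kL/2$,

$$K\log b\ge ckd_*,\qquad\log N\le C\log(kd_*).\tag{4}$$

Draw independent uniform vectors $\theta_i\in\{\pm1\}^n$, one for each item. For a block $\ell$ of group $\Gamma$ and $z\in\{\pm1\}^n$, let $z^{(\ell)}$ denote $z$ placed in that block. Define

$$\mathbf x_{\ell,z}=\tfrac1{\sqrt3}\big(\mathbf e_\Gamma+z^{(\ell)}/\sqrt n+\mathbf a_\Gamma\big)\in\mathcal X .$$

In Setting U, $\mathbf a_\Gamma=0$. In Setting G, $\mathbf a_\Gamma=T^{-1/2}\sum_u\mathbf e_u$, summed over the non-root internal ancestors of $\Gamma$.

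The distribution $\mathcal D_\theta$ is an equal mixture of two kinds of example.

- A *positive* example is $(\mathbf x_{\ell,z},y)$. Here $i=(\ell,y)$ is a uniform item, and $z$ has independent coordinates, each with correlation $1/6$ with that of $\theta_i$.
- A *background* example is $\mathbf x_{\ell,z_0}$, with $\ell$ and $z_0$ uniform, labeled by the reference class of the group.

We check the margin. Give a non-reference leaf $y$ the weight $(Ln)^{-1/2}\sum_\ell\theta_{(\ell,y)}^{(\ell)}$, and give a reference leaf the weight $\mathbf e_\Gamma/(12\sqrt L)$. Internal weights are zero in Setting U. In Setting G, each non-root internal node $u$ has weight $\mathbf e_u$.

Consider the leaf terms of the scores within the group of an example, multiplied by $\sqrt{3L}$. They equal $\langle\theta_{(\ell,y)},z\rangle/n$ for non-reference classes and $1/12$ for the reference class. By Hoeffding's inequality, outside an event of probability at most $be^{-n/1152}\le1/b$, the correlated item (if there is one) scores at least $1/8$ and all other items score at most $1/24$. The true label then leads its group by at least $1/(24\sqrt{3L})\ge\gamma$.

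In Setting G, leaves of other groups have leaf term zero. A leaf at distance $\Delta\ge2$ therefore trails by at least $(\Delta-1)/\sqrt{3T}\ge\gamma\sqrt\Delta$.

Thus $\mathcal D_\theta$ is within total variation $1/b$, on average over $\theta$, of a distribution with the required margin. If $m=m^*$, averaging gives a fixed map $\Psi$ and weights $\mathbf w(\theta)$ whose mean error on $\mathcal D_\theta$ is at most $\epsilon+1/b$.

For $i=(\ell,y)$, let $y_0$ be the reference class of the group. Define

$$\mathbf v_{i,z}=\Psi(\mathbf x_{\ell,z},y)-\Psi(\mathbf x_{\ell,z},y_0),\qquad H_i=\{z:\langle\mathbf v_{i,z},\mathbf w(\theta)\rangle>0\},\qquad J_\ell=\bigcup_yH_{(\ell,y)} .$$

A positive example with $z\notin H_i$ is an error, and so is a background example with $z_0\in J_\ell$. Consequently

$$\mathbb P(z\in H_i)-\mathbb P(z_0\in J_\ell)\ge1-2\epsilon-2/b.\tag{5}$$

*Step 2: describing the false alarms.* The sets $H_i$ of different classes may overlap, so a small $J_\ell$ does not force each of them to be tiny. We deal with this by giving a short description of a smoothed version of $J_\ell$.

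Let $\mathsf T$ be the noise operator on $\{\pm1\}^n$ with correlation $1/2$. It multiplies each Fourier coefficient of degree $j$ by $2^{-j}$. Put $F_\ell=\mathsf T\mathbf 1_{J_\ell}$.

Choose an absolute constant $\delta>0$ such that at most $\sqrt b$ coefficients have degree at most $\delta n$. Keep only those coefficients of $F_\ell$, round them to multiples of $1/b$, and clip the resulting function to $[0,1]$. Call the result $\hat F_\ell$. It is determined by $\theta$, and it is one of at most $(2b+1)^{\sqrt b}$ functions. By Parseval's identity, there is an absolute constant $\beta>0$ such that, for every $\theta$,

$$\mathbb E_{z_0}\big(F_\ell(z_0)-\hat F_\ell(z_0)\big)^2\le(2^{-\delta n}+b^{-3/4})^2\le4b^{-\beta}.\tag{6}$$

We generate positive examples in stages. Let $R\subseteq[n]$ contain each coordinate independently with probability $1/3$, independently of $\theta$ and $i$. Let $z'$ equal $\theta_i$ on $R$ and be uniform elsewhere. Obtain $z$ from $z'$ by noise of correlation $1/2$. Then $z$ has the required law.

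The $b-1$ vectors $\theta_i$ in a block $\ell$ are independent. So the mutual information $I(\theta_i;\hat F_\ell)$, averaged over them, is at most $\sqrt b\log(2b+1)/(b-1)=o(1)$. The vector $z'$ is uniform and comes from $\theta_i$ through an independent channel. Pinsker's inequality and (6) therefore give

$$\mathbb E\hat F_\ell(z')\le\mathbb E\hat F_\ell(z_0)+o(1)\le\mathbb P(z_0\in J_\ell)+o(1).\tag{7}$$

*Step 3: describing the accepted examples.* Let $Z$ consist of $R$ and the restrictions of all the $\theta_i$ to $R$. Given $Z$, the triple $(i,z',z)$ is independent of $\theta$. Let $\mu_Z$ be the conditional law of $(i,z)$.

Put $\kappa=(1-2\epsilon)/4$. Apply Theorem 2 to the $N$ vectors $\mathbf v_{i,z}$, the measure $\mu_Z$ and $\eta=\kappa$. We obtain sets $B_i\subseteq H_i$, determined by $(Z,\theta)$, with $\mathbb P(z\in B_i)\ge\mathbb P(z\in H_i)-\kappa$.

Let $U$ consist of all the $B_i$ and all the $\hat F_\ell$. There are $K/(b-1)$ blocks, so for large $b$ the conditional entropy $\mathsf H$ of $U$ given $Z$ satisfies

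$$\mathsf H\le Cm\log(\log N/\kappa)+K.\tag{8}$$

For $i=(\ell,y)$ define

$$A_i=\{\zeta\in\{\pm1\}^n:\ \mathsf T\mathbf 1_{B_i}(\zeta)-\hat F_\ell(\zeta)\ge\kappa\}.$$

This set is determined by $U$. By (5) and (7), for large $b$,

$$\mathbb E\big[\mathsf T\mathbf 1_{B_i}(z')-\hat F_\ell(z')\big]\ge3\kappa-o(1)\ge2\kappa .$$

The expression in brackets is at most $1$, so

$$\mathbb P(z'\in A_i)\ge\kappa.\tag{9}$$

Also $B_i\subseteq J_\ell$, which gives the pointwise inclusion

$$A_i\subseteq\{F_\ell-\hat F_\ell\ge\kappa\}.\tag{10}$$

*Step 4: a second coupling.* Let $z^*$ equal $\theta_i$ on $R$. Outside $R$, let it agree with $\theta_i$ in each coordinate independently with probability $1/4$. Averaging over $R$, the coordinates agree independently with probability $\frac13+\frac23\cdot\frac14=\frac12$. Hence $z^*$ is uniform and independent of $(\theta,i)$. By (6) and (10),

$$\mathbb P(z^*\in A_i)\le4b^{-\beta}/\kappa^2.\tag{11}$$

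We now bound the same probability from below. Condition on $(Z,U,i)$ and work on the subcube of vectors that agree with $\theta_i$ on $R$. Let $\alpha$ be the fraction of this subcube that lies in $A_i$. Let $\pi$ be the conditional density of $\theta_i$ on it, relative to the uniform measure, and let $D=\mathbb E_{\rm unif}[\pi\log\pi]$. Jensen's inequality gives $(\mathbb E_{\rm unif}\sqrt\pi)^2\ge e^{-D}$. By Lemma 3,

$$\mathbb P(z^*\in A_i\mid Z,U,i)\ge e^{-D}\alpha^2 .$$

Given $(Z,U,i)$, the vector $z'$ is uniform on the subcube. So (9) says that $\mathbb E\alpha\ge\kappa$, and hence $\mathbb P(\alpha\ge\kappa/2)\ge\kappa/2$. The $\theta_i$ are independent given $Z$, so

$$\mathbb ED=\frac1K\sum_iI(\theta_i;U\mid Z)\le\frac{I(\theta;U\mid Z)}K\le\frac{\mathsf H}K .$$

By Markov's inequality, $D>4\mathsf H/(\kappa K)$ has probability at most $\kappa/4$. Therefore

$$\mathbb P(z^*\in A_i)\ge\frac{\kappa^3}{16}\exp\Big(-\frac{4\mathsf H}{\kappa K}\Big).\tag{12}$$

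Comparing (11) with (12) gives $\mathsf H\ge cK\log b$ for large $b$. By (8), $m\log(\log N/\kappa)\ge cK\log b$. The theorem now follows from (4). $\square$

## 4. Conclusions and Discussions

Under the hypotheses of Theorem 3, the optimal dimension satisfies

$$\frac{c\,kd_*}{\log\log(kd_*)}\le m^*\le C\,kd_* .$$

With uniform margins, this describes two regimes. For $C\log k\le d\le\gamma^{-2}\log k$, no data-independent map saves more than a $\log\log$ factor over the original $kd$ parameters. For larger $d$, hashing uses $O(k\gamma^{-2}\log k)$ parameters, and no such map improves on it by more than that factor. This holds however the classes share parameters and however the weights are trained.

With graded margins, a complete $b$-ary taxonomy lowers $\log k$ to $\log b$. The lower bound shows that a dependence on $b$ remains whenever $\log b$ is much larger than $\log\log(kd_*)$. For smaller $b$, it does not establish one.

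We have not removed the $\log\log$ gap, which enters only through Theorem 2. The lower bound is for worst-case distributions, and it does not cover maps fitted to the data, such as PCA. Whether unlabeled data can remove the factor $\log k$ remains open.
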